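# Domain Selection by Sparse Functional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L^1$ penalty on a discriminant function gives estimates that vanish on parts of the domain, and those parts are then read as irrelevant. We determine when this reading is justified. For a broad class of covariances with polynomially decaying eigenvalues, false selection is governed by a double obstacle problem for the precision operator. For Gaussian data with a Matérn covariance of smoothness $\nu$, this yields a complete classification. The estimator can be tuned to recover the signs and zero regions of every discriminant function with finitely many non-zero intervals if and only if $\nu\le 1/2$ or $\nu\in\{3/2,5/2,\ldots\}$. For every other $\nu$ there is a smooth discriminant function for which all vanishing deterministic tuning sequences fail, and a whole zero region can be lost even without noise. For periodic data the outcome alternates with the smoothness: selection is consistent outside a null set if $\cos\pi\nu\ge0$, whereas a whole zero region can be lost if $\cos\pi\nu<0$.

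## 1 Introduction

Suppose that a curve $X$ on $\mathcal I=[0,1]$ comes from one of two groups with mean difference $\delta$ and common covariance operator $\Gamma$. The best linear classifier uses $\int X\beta_0$, where $\Gamma\beta_0=\delta$, so it ignores the regions where $\beta_0$ vanishes. To find these regions, Park, Ahn and Jeon (2022) proposed the minimizer $\hat\beta$ over $H^1(\mathcal I)$ of
$$
J_n(\beta)=\tfrac12\langle\Gamma_n\beta,\beta\rangle-\langle\delta_n,\beta\rangle+\lambda\|\beta\|_1+\tfrac{\eta}{2}\|\beta'\|_2^2 ,
$$
where $\Gamma_n$ and $\delta_n$ estimate $\Gamma$ and $\delta$, $\lambda\ge0$ and $\eta>0$. They derived optimality conditions and studied weak consistency and misclassification error. Their results leave open the question on which the interpretation of the method rests: are the zeros of $\hat\beta$ those of $\beta_0$?

For finitely many variables, the answer is the irrepresentable condition (Zhao and Yu, 2006; Wainwright, 2009). There are analogues for selecting entire functional predictors (Guo, Li and Hsing, 2023) and for recovering finitely many point masses (Duval and Peyré, 2015). These results do not cover selection within a curve. The active set is then a continuum, on which $\Gamma$ has no bounded inverse. Active and inactive points have correlations arbitrarily close to one. Moreover, if $\beta_0$ crosses zero, its sign has no continuous interpolant, so a dual certificate of the usual kind does not exist.

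In functional regression, James, Wang and Zhu (2009) give error bounds for discretized $\ell_1$ methods. Koltchinskii and Minsker (2014) prove oracle inequalities for the $L^1$ penalty and bound the mass placed away from the support, but do not obtain exact zeros. Results on identifying zero regions concern other procedures: a two-stage method (Zhou, Wang and Wang, 2013), a truncation search (Hall and Hooker, 2016) and a local minimizer of a nonconvex criterion (Lin, Cao, Wang and Wang, 2017). We know of no earlier characterization of domain selection by the convex $L^1$ penalty.

In this work we obtain a functional irrepresentable condition that allows sign changes, and we determine exactly which Matérn covariances satisfy it for all $\beta_0$. They are those that are no smoother than Brownian motion, and those that are Markov of finite order. Outside this set, no vanishing deterministic tuning repairs the method. The value $\nu=3$ used in the simulations of Park et al. lies outside it.

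Several ideas are borrowed. Our certificate extends the minimal-norm certificate of Duval and Peyré (2015), and the basic energy estimate follows Burger and Osher (2004). Diagonal dominance of an inverse Gram matrix was linked to lasso paths by Duan et al. (2012). Abatangelo, Jarohs and Saldaña (2018) used the alternating sign of higher-order fractional kernels to disprove maximum principles. All proofs are in the Supplementary material.

## 2 Methodology

### 2.1 Functional data framework

We treat two settings together. In the *interval case*, $\mathbb T=\mathbb R$ and functions on $\mathcal I$ are extended by zero. In the *periodic case*, $\mathcal I=\mathbb T=\mathbb R/\mathbb Z$, all functions are periodic and there are no endpoints. Derivatives of $\beta$ are taken within $\mathcal I$, whose interior is $\mathcal I^\circ$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_{(m)}$ for the norm of the Sobolev space $H^m=H^m(\mathbb T)$.

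An operator of order $m$ is a pseudodifferential operator on $\mathbb T$ whose symbol satisfies $|\partial_t^j\partial_\omega^kp(t,\omega)|\le C_{jk}(1+|\omega|)^{m-k}$ for all $j,k$.

**Assumption 1.** The covariance function $\gamma$ is the restriction to $\mathcal I^2$ of the kernel of $L^{-1}$. Here $L$ is real, symmetric and positive, and $L$ and $L^{-1}$ have orders $2r$ and $-2r$ for some $r>1/2$.

This is a smooth version of the elliptic processes of Benassi, Jaffard and Roux (1997), and stationarity is not required. The inner product $\langle u,v\rangle_L=\langle Lu,v\rangle$ gives an equivalent norm on $H^r$, and $\langle\Gamma f,f\rangle\asymp\|f\|_{(-r)}^2$.

**Assumption 2.** We have $\delta=\Gamma\beta_0$ with $\beta_0\in\mathcal B$, the class of non-zero $\beta\in H^1(\mathcal I)$ for which $\{\beta\ne0\}$ is a finite union of intervals.

**Assumption 3.** The estimators $\delta_n$ and $\gamma_n$ are continuous, $\gamma_n$ is non-negative definite, and $\epsilon_n=\|\delta_n-\delta\|_\infty+\|\gamma_n-\gamma\|_\infty\to0$ in probability.

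**Assumption 4.** The tuning parameters satisfy $\lambda\to0$, $\eta=\lambda^2$ and $\epsilon_n=o_p(\lambda^2)$.

Let $\mathcal N$ be the finite boundary of $\{\beta_0\ne0\}$ in $\mathcal I$. We say that $\hat\beta$ *selects the domain exactly* if
$$
\operatorname{pr}(\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0\text{ on }F)\to1\quad\text{for every compact }F\subset\mathcal I\setminus\mathcal N,
$$
where $\operatorname{sign}0=0$. It selects the domain *almost everywhere* if this holds after enlarging $\mathcal N$ to a closed, non-random set of measure zero.

### 2.2 A certificate for the regularized solution

Write $\sigma=\operatorname{sign}\beta_0$, $S=\operatorname{supp}\beta_0$ and $Z=\mathcal I\setminus S$. Let $\mathcal C$ be the finite set of crossings, where a positive and a negative interval of $\beta_0$ meet. Fix a compactly supported $u^\circ$, smooth off $\mathcal C$, with $|u^\circ|\le1$ and $u^\circ=\sigma$ almost everywhere on $S$. Put
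$$
V=\{g\in H^r:g=0\text{ on }S\},\qquad \mathcal A=\{u\in u^\circ+V:|u|\le1\text{ on }\mathcal I\}.
$$
Since $\mathcal C$ is interior to $S$, the functional $g\mapsto\langle Lu^\circ,g\rangle$ is bounded on $V$. The projection theorem therefore gives unique $\bar u\in u^\circ+V$ and $u_*\in\mathcal A$ such that
$$
\langle L\bar u,g\rangle=0\quad(g\in V),\qquad \langle Lu_*,u-u_*\rangle\ge0\quad(u\in\mathcal A). \tag{1}
$$
The function $\bar u$ is the kriging interpolant of the sign pattern. The certificate $u_*$ solves the same problem between the obstacles $-1$ and $1$.

We also need the precision operator of the observed curve. Let $\mathcal Eg$ be the element of $H^r$ of least $L$-norm that agrees with $g$ on $\mathcal I$, and set $Q=L\mathcal E$. Then $\langle Qf,g\rangle$ is the inner product of the reproducing kernel Hilbert space of $\gamma$. In $\mathcal I^\circ$, the operator $Q$ has a smooth kernel $q(t,y)$ off the diagonal; see §S1.

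Call $(u,t)$ a *flat peak* if $u\in H^r$, $t\in\mathcal I^\circ$, $|u|\le1$ on $\mathcal I$ and $u=1$ near $t$. We say that $Q$ is:

- *dominant* if there is $c>0$ such that $Qu(t)\ge c$ for all flat peaks;
- *deficient* if $Qu(t)<0$ for some flat peak such that $|u|=1$ near the endpoints of $\mathcal I$ and $\partial_y^2q(t,\cdot)\not\equiv0$.

For a matrix, the infimum of $(Qu)_i$ over $|u|\le1$ with $u_i=1$ is $Q_{ii}-\sum_{j\ne i}|Q_{ij}|$, which explains the terminology.

### 2.3 Properties of the regularized classifier

The first result describes where false selections occur.

**Proposition 1.** Under Assumptions 1–4:

(i) $\langle\Gamma(\hat\beta-\beta_0),\hat\beta-\beta_0\rangle\to0$, and $\hat\beta\to\beta_0$ uniformly on compact subsets of $\mathcal I\setminus\mathcal C$, in probability;

(ii) $\operatorname{pr}(\hat\beta=0\text{ on }F)\to1$ for every compact $F\subset\{t\in Z:|u_*(t)|<1\}$;

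(iii) $\lambda^{-1}\langle\hat\beta,\phi\rangle\to-\langle Lu_*,\phi\rangle$ in probability for every $\phi\in C_c^\infty(\mathbb T\setminus S)$.

In particular, exact selection holds if $|\bar u|<1$ on $Z$, and fails if $|\bar u|>1$ somewhere on $Z$.

By (i), for Gaussian data the misclassification probability tends to the Bayes error under the same tuning. The next two results give conditions on the covariance alone.

**Proposition 2.** Under Assumptions 1–4, if $Q$ is dominant, then $\hat\beta$ selects the domain almost everywhere for every $\beta_0\in\mathcal B$.

**Proposition 3.** Let Assumption 1 hold.

(i) If $Q$ is deficient, there are a smooth $\beta_0\in\mathcal B$ and a connected component $U$ of $Z$ with the following property. Let Assumptions 2 and 3 hold, and let the possibly data-dependent tuning satisfy $\lambda+\eta\to0$ and $\epsilon_n/(\lambda+\eta)^2\to0$ in probability. Then the length of the longest subinterval of $U$ on which $\hat\beta$ vanishes tends to zero in probability.

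(ii) Suppose that for $|\omega|\ge1$ the symbol of $L$ is $b(t)|\omega|^{2r}$, with $b>0$, plus a symbol of lower order. If $\sin\pi r<0$, then $Q$ is deficient.

Part (i) includes the population model $\epsilon_n=0$ under every vanishing tuning. Part (ii) shows that the local smoothness of the curves alone can cause the loss of a zero region.

### 2.4 Implications in functional linear regression

Propositions 1–3 use the data only through Assumption 3. They therefore hold for the slope function in functional linear regression, with $\delta$ and $\delta_n$ replaced by the population and estimated covariances between curve and response. The same is true of Theorem 1 below, except for part (c).

## 3 Matérn models

### 3.1 Covariance and sampling models

Up to a positive constant, the Matérn covariance with smoothness $\nu>0$ and inverse range $\kappa>0$ corresponds to
$$
L=(\kappa^2-\partial^2)^r,\qquad r=\nu+1/2 .
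$$
In the periodic case, $\Gamma$ has trigonometric eigenfunctions and eigenvalues $(\kappa^2+4\pi^2j^2)^{-r}$.

By *Gaussian sampling* we mean that the groups consist of $n_0\asymp n_1$ independent Gaussian curves, $n=n_0+n_1$, $\delta_n$ is the difference of the sample means and $\Gamma_n$ is the pooled sample covariance. The paths are Hölder continuous, so $\epsilon_n=O_p(n^{-1/2})$ by the central limit theorem of Jain and Marcus (1975). Thus $\lambda=n^{-1/5}$ and $\eta=n^{-2/5}$ satisfy Assumption 4 for every $\nu$.

### 3.2 Results

**Theorem 1.** Let $\gamma$ be a Matérn covariance and let $\mathcal M=(0,1/2]\cup\{3/2,5/2,\ldots\}$.

(a) If $\nu\in\mathcal M$, then in both settings, under Assumptions 2–4, $\hat\beta$ selects the domain exactly for every $\beta_0\in\mathcal B$.

(b) In the interval case, if $\nu\notin\mathcal M$, then $Q$ is deficient. A whole zero region can therefore be lost, as in Proposition 3.

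(c) In the interval case, if $\nu\notin\mathcal M$, there is a smooth $\beta_0\in\mathcal B$ for which, under Gaussian sampling, exact selection fails for every deterministic tuning sequence with $\lambda,\eta\to0$.

(d) In the periodic case, $Q$ is dominant if $\cos\pi\nu\ge0$ and deficient if $\cos\pi\nu<0$.

Parts (a) and (c) give the equivalence stated in the abstract. Part (c) places no restriction on the rates of $\lambda$ and $\eta$ or on their ratio.

**Remark 1.** Park et al. assume $\lambda=O(\eta)$. Our selection guarantee uses the opposite regime, $\eta=\lambda^2$, in which the roughness penalty stabilizes the estimate without changing the certificate.

**Remark 2.** The negative results are worst-case statements about exact zeros. They do not say that the particular functions simulated by Park et al. are selected wrongly, and they do not concern thresholded versions of $\hat\beta$. The loss of a whole region is proved only for the tuning range in Proposition 3. Infinitely smooth covariances are not covered.

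## Supplementary material

### S1 Background

Constants $c,C>0$ may depend on $\gamma$, $\beta_0$ and fixed cutoff functions, but not on $n$. We use the following standard facts about an operator $P$ of order $m$ and smooth functions $\chi,\psi$ that are bounded with all their derivatives (Stein, 1993, Ch. VI; Taylor, 1991).

- **(F1)** $P$ maps Sobolev and Hölder–Zygmund spaces of index $k$ boundedly into those of index $k-m$. The commutator $[\chi,P]=\chi P-P\chi$ has order $m-1$.
- **(F2)** If the supports of $\chi$ and $\psi$ are a positive distance apart, then $\chi P\psi$ has every negative order. In particular, $Pu$ is smooth wherever $u$ is.
- **(F3)** The kernel of $P$ is smooth off the diagonal. Its $k$th derivatives are $O(|t-y|^{-1-m-k})$ if $1+m+k>0$.

Let $V_0=\{f\in H^r:f=0\text{ on }\mathcal I\}$, so that $\mathcal E$ is the $L$-orthogonal projection onto $V_0^\perp$. By (F2), the functional $f\mapsto Lf(y)$ on $V_0$ has a representer $k_y$ that is smooth in $y\in\mathcal I^\circ$. For $g$ supported in $\mathcal I^\circ$ we have $g-\mathcal Eg=\int g(y)k_y\,dy$. Hence
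$$
Qg(t)=Lg(t)-\int\langle k_t,k_y\rangle_L\,g(y)\,dy\qquad(t\in\mathcal I^\circ). \tag{2}
$$
Thus $q$ differs from the kernel of $L$ by a smooth function.

The minimizer $\hat\beta$ exists and is unique when $\langle\Gamma_n1,1\rangle>0$, because the quadratic part of $J_n$ is then coercive on $H^1(\mathcal I)$. This holds for small $\epsilon_n$, and almost surely under Gaussian sampling. For a scale $\tau>0$ put
$$
w=\hat\beta-\beta_0,\qquad v=-L^{-1}w/\tau,\qquad e=\{\delta_n-\delta-(\Gamma_n-\Gamma)\hat\beta\}/\tau .
$$
Then $\delta_n-\Gamma_n\hat\beta=\tau(v+e)$ on $\mathcal I$. The optimality condition provides $s$ with $|s|\le1$ and $s\hat\beta=|\hat\beta|$ such that
$$
\tau\langle v+e,f\rangle=\lambda\langle s,f\rangle+\eta\langle\hat\beta',f'\rangle\qquad(f\in H^1(\mathcal I)). \tag{3}
$$
Equivalently, $\eta\hat\beta''=\lambda s-\tau(v+e)$, with $\hat\beta'=0$ at the endpoints. For $u\in\mathcal A$,
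$$
(s-u)w=(|\hat\beta|-u\hat\beta)+(|\beta_0|-s\beta_0)\ge|\beta_0|\,|s-\sigma|. \tag{4}
$$
We write $D=\int|\beta_0|\,|s-\sigma|$.

Finally,
$$
\|w\|_1\le C\qquad\text{if }\lambda+\eta\le1\text{ and }\epsilon_n\le c(\lambda+\eta). \tag{5}
$$
Indeed, $J_n(\hat\beta)\le J_n(\beta_0)$ gives
$$
\tfrac12\langle\Gamma_nw,w\rangle+\lambda\|w\|_1+\tfrac\eta4\|w'\|_2^2\le C(\lambda+\eta)+C\epsilon_n\|w\|_1 .
$$
This proves (5) when $\lambda\ge\eta$. When $\lambda<\eta$, combine it with $\langle\Gamma_nw,w\rangle\ge\langle\Gamma w,w\rangle-\epsilon_n\|w\|_1^2$ and the Poincaré inequality $\|w\|_1^2\le C(\langle\Gamma w,w\rangle+\|w'\|_2^2)$.

In proving Propositions 1 and 3, we pass to almost surely convergent subsequences and treat all sequences as deterministic.

### S2 Proof of Proposition 1

Take $\tau=\lambda$. By (5), $\|e\|_\infty=o(\lambda)$. Put $z=v-u_*$ and $h=\lambda^{1/(2r+1)}$. When there are crossings, $v$ is not bounded in $H^r$, so we first obtain a crude global estimate and then localize it.

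*Step 1: a global estimate.* Multiply $u^\circ$ by a smooth cutoff at scale $h$ that vanishes near $\mathcal C$. This gives $u^h$ with $|u^h|\le1$, $\|u^h\|_L\le Ch^{-r}$ and $u^h=u^\circ$ at distance more than $h$ from $\mathcal C$. As in (4), $\langle s-u^h,w\rangle\ge D-Ch$. Also
$$
|\langle u^h,w\rangle|=\lambda|\langle u^h,v\rangle_L|\le\tfrac12\lambda\|v\|_L^2+Ch .
$$
Taking $f=w$ in (3) and using $\langle v,w\rangle=-\lambda\|v\|_L^2$, we obtain
$$
\lambda\|v\|_L^2+D+\lambda\|w'\|_2^2\le Ch,\qquad\text{and hence}\qquad\|w\|_{(-r)}\le Ch. \tag{6}
$$

On $\mathcal I^\circ$ we have $z=s-u_*-e-\lambda\hat\beta''$, and $\lambda\|\hat\beta'\|_2\le Ch$. Since $L^1\subset H^{-1}$ and $D\to0$ implies $\int_S|s-\sigma|\to0$, for fixed $\psi\in C_c^\infty(\mathcal I^\circ)$ we get
$$
\|\psi z\|_{(-1)}=\begin{cases}O(h),&\operatorname{supp}\psi\subset\{\beta_0\ne0\},\\ o(1),&\operatorname{supp}\psi\subset S.\end{cases} \tag{7}
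$$

*Step 2: a local estimate.* Let $d(t)$ be the distance to $\mathcal C$. Choose $\rho$ so that $\{d\le2\rho\}$ lies in $\mathcal I^\circ$ and contains no zero of $\beta_0$ outside $\mathcal C$. For $j\ge0$, let $\chi_j$ be smooth with values in $[0,1]$, equal to $0$ where $d\le4^{-j}\rho$ and to $1$ where $d\ge2\cdot4^{-j}\rho$. If $\mathcal C$ is empty, take $\chi_j=1$. Define
$$
A_j=\|\chi_jz\|_{(r)}+\|\chi_jw\|_{H^1(\mathcal I)},\qquad B_j=h^{1-\theta}A_{j+2}^\theta,\qquad\theta=r/(r+1).
$$
Fix $j\ge1$ and write $\chi=\chi_j$ and $\psi=\chi_{j+1}-\chi_{j-1}$. The function $\psi$ is supported in $\{\beta_0\ne0\}$, equals one on $\operatorname{supp}\chi'$, and satisfies $\psi=\psi\chi_{j+2}$. Sobolev interpolation, (6) and (7) give
$$
\|\psi z\|_{(r-1)}+\|\psi w\|_2\le CB_j. \tag{8}
$$

Take $f=\chi^2w$ in (3) and apply (4) with $u=u_*$. After division by $\lambda^2$,
$$
\langle\chi Lv,\chi z\rangle+\langle\hat\beta',(\chi^2w)'\rangle\le o(1).
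$$
We substitute $v=u_*+z$ and $\hat\beta=\beta_0+w$, and use the identities
$$
\langle\chi Lz,\chi z\rangle=\|\chi z\|_L^2+\langle[\chi,L]z,\chi z\rangle,\qquad
\langle w',(\chi^2w)'\rangle=\|(\chi w)'\|_2^2-\|\chi'w\|_2^2 .
$$
To bound the commutator term, split its first argument as $z=(1-\chi_{j+1})z+\psi z+\chi_{j-1}z$.

- On the first piece the commutator equals $\chi L$. By (F2) and (7), the contribution is $o(1)A_j$.
- By (F1) and (8), the second piece contributes at most $CA_jB_j$.
- On the third piece the commutator equals $-(1-\chi)L$. By (F2) and (7), the contribution is at most $C\|\chi_{j-1}z\|_{(r)}\|(1-\chi_{j-1})z\|_{(-1)}=o(1)A_j$.

Since $\int\chi w\to0$ by (6), the Poincaré inequality now gives
$$
cA_j^2\le-\langle\chi Lu_*,\chi z\rangle-\langle\beta_0',(\chi^2w)'\rangle+CA_j\{B_j+o(1)\}+CB_j^2+o(1). \tag{9}
$$
The first two terms on the right are $O(A_j)$. Hence $A_j\le C_j(1+h^{1-\theta}A_{j+2})$. By (6), each $A_j$ is $O(\lambda^{-1/2})$. As $h$ is a positive power of $\lambda$, finitely many iterations show that each $A_j$ is bounded. Consequently $B_j\to0$.

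*Step 3: the limit.* By (6), $\chi w\to0$ weakly in $H^1(\mathcal I)$. Let $g$ be a weak subsequential limit of $\chi z$ in $H^r$. By (7), $g\in V$. Since $v-s\to0$ in distributions on $\mathcal I^\circ$ and $\chi=1$ off $S$, we have $u_*+g\in\mathcal A$. So $\langle Lu_*,g\rangle\ge0$ by (1), and (9) forces $A_j\to0$.

Together with (6), this proves (i). It also shows that $v\to u_*$ uniformly on $Z$ and, by (7), in $H^{-1}$. Part (iii) follows because $\lambda^{-1}\langle\hat\beta,\phi\rangle=-\langle v,L\phi\rangle$.

*Step 4: exact zeros.* Let $F$ be as in (ii). For some $x>0$ and all large $n$, the closed $x$-neighbourhood of $F$ in $\mathcal I$ lies in $Z$, and $|v+e|\le1-c$ on it. There $|\hat\beta|''\ge c/\lambda$ wherever $\hat\beta\ne0$.

Suppose $\hat\beta(t)\ne0$ for some $t\in F$. Move from $t$ in a direction in which $|\hat\beta|$ has non-negative derivative, choosing the inward direction if $t$ is an endpoint. By strict convexity, that derivative becomes and remains positive. No endpoint can be reached within distance $x$, since $\hat\beta'=0$ there. At distance $x$ we thus have $|\hat\beta|\ge cx^2/(2\lambda)$, contradicting (i). This proves (ii).

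If $|\bar u|<1$ on $Z$, then $u_*=\bar u$, and exact selection follows from (i) and (ii). Conversely, exact selection and (iii) imply $Lu_*=0$ off $S$. Since $C_c^\infty(\mathbb T\setminus S)$ is dense in $V$, this gives $\bar u=u_*$, so $|\bar u|\le1$ on $Z$. ∎

### S3 Proof of Proposition 2

By Proposition 1 and symmetry, it suffices to show that $K=\{t\in Z\cap\mathcal I^\circ:u_*(t)=1\}$ has measure zero. Near $K$, small downward perturbations of $u_*$ remain in $\mathcal A$. By (1), $\mu=-Lu_*$ is therefore a non-negative measure there.

Suppose that $K$ has positive measure. Write $I_x=[t-x,t+x]$. By Lebesgue's differentiation theorem, $K$ has a density point $t$ such that $\mu(I_x)=O(x)$ as $x\to0$. We first show that $u_*$ is very flat at $t$.

Fix an integer $k>2r$, and let $\Delta_h^k$ be the $k$th forward difference with step $h$. Then
$$
|\Delta_h^k\gamma(\cdot,y)(t')|\le Ch^k(h+|t'-y|)^{2r-1-k}.
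$$
For $|t'-y|\ge2kh$ this follows from (F3). Otherwise it follows from (F1): point masses are bounded in the Zygmund space of index $-1$, so the functions $\gamma(\cdot,y)$ are bounded in that of index $2r-1$.

Near $t$, the function $u_*$ differs by a smooth function from $-L^{-1}(\zeta\mu)$, where $\zeta$ is a cutoff around $t$. Summing the last bound over dyadic shells gives
$$
|\Delta_h^ku_*(t')|\le Ch^k+Ch^k\sum_{i\ge0}(2^ih)^{2r-k}\le Ch^{2r}\qquad(t'\in I_h).
$$
Because $t$ is a density point, for small $x$ and every $t'\in I_x$ there is $h\in[x,2x]$ with $t'+h,\ldots,t'+kh\in K$. For this $h$, we have $1-u_*(t')=|\Delta_h^ku_*(t')|\le Cx^{2r}$. Therefore
$$
\int_{I_x}(1-u_*)\le Cx^{2r}|I_x\setminus K|=o(x^{2r+1}). \tag{10}
$$

Let $\phi_x$ be a smooth probability density rescaled to $I_{x/4}$. By (2), $|Q\phi_x|\le Cx^{-2r-1}$ on $I_x$. Let $u_x=u_*+\zeta_x(1-u_*)$, where $0\le\zeta_x\le1$ is smooth, supported in $I_x$ and equal to one on $I_{x/2}$.

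Dominance gives $\langle Q\phi_x,\chi_ju_x\rangle=\int\phi_xQ(\chi_ju_x)\ge c$, with $\chi_j$ as in §S2. Since $Q\phi_x$ is smooth near $\mathcal C$, letting $j\to\infty$ yields $\langle Q\phi_x,u_x\rangle\ge c$.

On the other hand, subtracting a small positive multiple of $\mathcal E\phi_x$ from $u_*$ leaves it in $\mathcal A$, so $\langle Q\phi_x,u_*\rangle\le0$ by (1). Thus $c\le\langle Q\phi_x,u_x-u_*\rangle$, and the right side tends to zero by (10). This is a contradiction. ∎

### S4 Proof of Proposition 3

*Construction of $\beta_0$.* Let $(u,t_0)$ witness deficiency, and choose $y_0\ne t_0$ with $\partial_y^2q(t_0,y_0)\ne0$. Let $F_0$ be a union of small closed neighbourhoods of $t_0$ and of the endpoints, avoiding $y_0$, on which $|u|=1$. Give these intervals the signs of $u$, and put $R=\mathcal I\setminus F_0$.

Choose finitely many disjoint closed intervals in $R$, with signs, as follows. One is a very short interval around $y_0$, with the sign of $\partial_y^2q(t_0,y_0)$. On each of the others, $q(t_0,\cdot)$ has no zero, and we assign the sign of $-q(t_0,\cdot)$. We arrange that these other intervals carry all but at most $|Qu(t_0)|/4$ of $\int_R|q(t_0,y)|\,dy$.

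Let $\mathcal A_1$ be the set of $g\in H^r$ with $|g|\le1$ on $\mathcal I$ that equal the assigned signs on $F_0$ and on the chosen intervals. For $g\in\mathcal A_1$ and $t$ near $t_0$,
$$
Qg(t)=Qu(t)+\int_Rq(t,y)(g-u)(y)\,dy .
$$
These functions are equicontinuous near $t_0$, and $Qg(t_0)\le Qu(t_0)/2<0$.

Let $b_0$ be a smooth bump in the interval around $y_0$, with that interval's sign. Then $Qb_0''(t_0)=\int\partial_y^2q(t_0,y)b_0(y)\,dy>0$. Choose an open interval $U\ni t_0$, with closure interior to $F_0$, on which $Qb_0''\ge2c$ and $Qg\le-c$ for all $g\in\mathcal A_1$.

Let $b_1$ be smooth and constant near the endpoints. Take it non-zero exactly on the relative interiors of the signed intervals with $\overline U$ removed, and with the assigned signs there. Set $\beta_0=b_0+\varepsilon b_1$, with $\varepsilon>0$ so small that $Q\beta_0''\ge c$ on $U$. Then $\beta_0$ has no crossings, $U$ is a component of $Z$, and $\mathcal A_1\subset\mathcal A$.

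*The limiting dual problem.* Take $\tau=\lambda+\eta$, and pass to a subsequence along which $p_n=\lambda/\tau\to p\in[0,1]$. Write $T_pg=\mathcal E\{pg-(1-p)\beta_0''\}$. Let $v_p=T_pg_p$ be the element of least $L$-norm in the closed convex set $T_p\mathcal A_1$. By construction,
$$
Lv_p\le-c\quad\text{on }U. \tag{11}
$$
For $g\in\mathcal A$, the function $f=(1-g)1_U$ is non-negative and lies in $H^r$, because $g=1$ on both sides of $U$. Moreover, $g+f\in\mathcal A_1$. Hence
$$
\langle v_p,T_pg-v_p\rangle_L=\langle v_p,T_p(g+f)-v_p\rangle_L-p\int_UfLv_p\ge0 .
$$
So $v_p$ is also the unique element of least norm in $T_p\mathcal A$.

*Convergence.* By (5), $\|e\|_\infty=o(\tau)$. Take $f=w$ in (3), apply (4) with $u=g_p$, and integrate $\langle\beta_0',w'\rangle$ by parts. This gives
$$
\|v\|_L^2+\tau^{-2}(\lambda D+\eta\|w'\|_2^2)\le\langle v,T_{p_n}g_p\rangle_L+o(1).
$$
Therefore $\limsup\|v\|_L\le\|v_p\|_L$, $p_nD\to0$ and $(\eta/\tau)\|w'\|_2\to0$.

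Let $v_\infty$ and $s_\infty$ be weak and weak-star subsequential limits of $v$ and $s$. By (3), $v_\infty=ps_\infty-(1-p)\beta_0''$ on $\mathcal I$. Here $|s_\infty|\le1$, and $s_\infty=\sigma$ almost everywhere on $S$ if $p>0$. Also $v=\mathcal Ev$, since $w$ is supported in $\mathcal I$. Thus $v_\infty\in T_p\mathcal A$, and minimality gives $v_\infty=v_p$.

For non-negative $\phi\in C_c^\infty(U)$, (11) now yields
$$
\tau^{-1}\langle\hat\beta,\phi\rangle=-\langle v,\phi\rangle_L\to-\langle Lv_p,\phi\rangle\ge c\int\phi .
$$
As the subsequence was arbitrary, $\hat\beta$ is eventually not identically zero on any given subinterval of $U$. Applying this to fine finite partitions of $U$ proves (i).

For (ii), the kernel of the multiplier $|\omega|^{2r}$ away from the origin is $-\pi^{-1}G(2r+1)\sin(\pi r)|x|^{-1-2r}$, where $G$ is the gamma function. By (F3) and (2), $q(t,y)\ge c|t-y|^{-1-2r}$ for $y$ near $t$. In particular, $\partial_y^2q(t,\cdot)\not\equiv0$. Take $u=1-2\zeta$ on $\mathcal I$, where $0\le\zeta\le1$ is smooth and supported in a small punctured neighbourhood of $t$. Then $Qu(t)=Q1(t)-2\int q(t,y)\zeta(y)\,dy$ can be made arbitrarily negative. ∎

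### S5 Proof of Theorem 1

We normalize the constant in $L$ to one. By the Bessel kernel formula, continued analytically in the exponent, the kernel of $L$ on $\mathbb R$ is
$$
\ell(x)=-\frac{\sin\pi r}{\pi}\int_\kappa^\infty(b^2-\kappa^2)^re^{-b|x|}\,db\qquad(x\ne0). \tag{12}
$$
Note that $\sin\pi r=\cos\pi\nu$ and $L1=\kappa^{2r}$. We lift periodic functions to $\mathbb R$.

**Part (d).** Here $Q=L$. At a flat peak,
$$
Lu(t)=\kappa^{2r}-\int\ell(t-y)\{1-u(y)\}\,dy ,
$$
which is at least $\kappa^{2r}$ when $\cos\pi\nu\ge0$. The other case is Proposition 3(ii).

**Part (a).** By Proposition 1, it suffices to show that $|\bar u|<1$ off $S$. There $L\bar u=0$, so $\bar u$ is smooth.

Suppose first that $r<1$, so that $\ell<0$. The function $\bar u$ is bounded and continuous off $\mathcal C$, and in the interval case it tends to zero at infinity. If $\bar u\ge1$ somewhere off $S$, it therefore attains its global maximum at some $t\notin S$. At that point,
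$$
0=L\bar u(t)=\kappa^{2r}\bar u(t)+\mathrm{p.v.}\!\int|\ell(t-y)|\{\bar u(t)-\bar u(y)\}\,dy>0,
$$
a contradiction. The same argument applies to $-\bar u$.

Now let $r$ be an integer. On each component of $\mathbb T\setminus S$, the function $\bar u$ lies in the span of $t^je^{\pm\kappa t}$, $0\le j<r$. At each finite end it equals $\pm1$, and its derivatives of orders $1,\ldots,r-1$ vanish. On an unbounded component, at distance $x>0$ from $S$,
$$
|\bar u|=e^{-\kappa x}\sum_{j<r}(\kappa x)^j/j!<1 .
$$
For bounded components we use a classical fact (Karlin, 1968). A non-zero solution of a constant-coefficient differential equation of order $m$ with real characteristic roots has at most $m-1$ real zeros, counted with multiplicity. In particular, the boundary conditions determine $\bar u$.

If the signs at the two ends differ, then $\bar u$ is odd about the midpoint, so $\bar u'$ is even. The derivative has $2r-2$ zeros at the ends. An interior zero would add at least two more by symmetry, exceeding $2r-1$. So $\bar u$ is strictly monotone, and $|\bar u|<1$ inside.

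If the signs agree, we may take both to be $+1$. Then $\bar u$ is a Hermite interpolant of the constant $1$. Fix an interior point $t$. Choose nodes $t_1<\cdots<t_{2r+1}$ with $t_{r+1}=t$, and exponents $x_1<\cdots<x_{2r+1}$ with $x_{r+1}=0$. The matrix $M=(e^{x_it_j})$ is totally positive. Let $M'$ be obtained by deleting its middle row and column.

Interpolate $1$ at the nodes other than $t$, using the $2r$ non-constant exponentials. The error at $t$ is the Schur complement $\det M/\det M'$. Fischer's inequality for totally non-negative matrices bounds the determinant by the product of any two complementary principal minors (Fallat and Johnson, 2011, Ch. 6). Hence
$$
0<\det M/\det M'\le M_{r+1,r+1}=1 .
$$
Let the other nodes coalesce at the two ends, and let the other exponents coalesce at $\mp\kappa$. Written in divided differences, the interpolation system converges to the non-singular Hermite system. Therefore $0\le1-\bar u(t)\le1$.

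Finally, $1-\bar u$ is a non-zero solution of $\partial(\kappa^2-\partial^2)^rf=0$ with $2r$ zeros at the ends, so it has no others. Thus $0\le\bar u<1$ inside, which proves (a).

Parts (b) and (c) rest on the behaviour of $Q$ at an endpoint.

**Lemma 1.** In the interval case, let $r>1$ be a non-integer. There are $\rho\in(0,1/4)$ and a smooth $\phi\ge0$, supported in $[\rho,2\rho]$, such that $\Lambda=Q\phi$ is smooth on $(0,1)$ and
$$
\Lambda(y)\sim c_0y^{-r}\quad(y\downarrow0),\qquad c_0\ne0 .
$$
Moreover, for small $h$ there are $\Lambda_h\in C_c^\infty(0,1)$, converging to $\Lambda$ with all derivatives locally uniformly in $(0,1)$, such that
$$
\int\Lambda_h=\langle\Lambda,1\rangle,\qquad\|\Lambda_h-\Lambda\|_{(-r)}\le Ch^{1/2},\qquad\|\Lambda_h'\|_2\le Ch^{-r-1/2}. \tag{13}
$$

*Proof.* We use the Wiener–Hopf factorization $L=L_+L_-$, where $L_\pm=(\kappa\pm\partial)^r$. The convolution kernels of $L_+$ and $L_+^{-1}$ are supported in $[0,\infty)$, and the former equals $e^{-\kappa y}y^{-r-1}/G(-r)$ for $y>0$. The kernel of $L_-$ is its reflection.

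Let $\phi=\phi_1(\cdot/\rho)$ for a fixed non-negative bump $\phi_1$ on $[1,2]$, and let $u=\mathcal E\phi$. Since $\Lambda$ is supported in $[0,1]$, the $L^2$ function $L_-u=L_+^{-1}\Lambda$ vanishes on $(-\infty,0)$. Since $u=0$ on $[0,\rho]$, on $(0,\rho)$ it equals
$$
g(x)=\frac1{G(-r)}\int_\rho^\infty e^{-\kappa(y-x)}(y-x)^{-r-1}u(y)\,dy ,
$$
which is smooth on $(-\infty,\rho)$.

At $x=0$, the integral over $[\rho,1]$ is at least $c\rho^{-r}$. The integral over $(1,\infty)$ is bounded in absolute value by $C\|u\|_2\le C\|\phi\|_{(r)}\le C\rho^{1/2-r}$. Hence $g(0)\ne0$ for small $\rho$, which we now fix.

Near zero, $\Lambda=L_+(1_{(0,\infty)}\tilde g)$, where $\tilde g\in C_c^\infty(\mathbb R)$ equals $g$ near zero. For $x>0$,
$$
L_+(e^{-\kappa x}x_+^j)=\frac{j!}{G(j+1-r)}e^{-\kappa x}x^{j-r}.
$$
A Taylor expansion of $e^{\kappa x}\tilde g(x)$ to an order above $r+1$ gives the stated asymptotics, with $c_0=g(0)/G(1-r)$.

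The Fourier transform of $1_{(0,\infty)}\tilde g$ is $O\{(1+|\omega|)^{-1}\}$, and the reflected representation holds at the endpoint $1$. A smooth partition of unity therefore splits $\Lambda$ into two distributions, supported in $[0,2/3]$ and $[1/3,1]$, whose Fourier transforms are $O\{(1+|\omega|)^{r-1}\}$.

Convolve the first with a smooth probability density rescaled to $[h,2h]$, and the second with its reflection. Let $\Lambda_h$ be the sum. Then
$$
\|\Lambda_h-\Lambda\|_{(-r)}^2\le C\int\frac{\min(1,h^2\omega^2)}{(1+|\omega|)^2}\,d\omega\le Ch .
$$
Plancherel's identity likewise gives $\|\Lambda_h'\|_2^2\le Ch^{-2r-1}$. The other properties are immediate. ∎

Fix $\rho'<\rho/2$ so that $\Lambda$ has constant sign $\varsigma$ on $(0,\rho']$.

**Part (b).** Let $u_0$ be smooth with $|u_0|\le1$, equal to $\varsigma$ on $[0,\rho']$ and to $1$ on $[\rho/2,1]$. Put $u=u_0-2\varsigma\zeta$, where $\zeta\in C_c^\infty(0,\rho')$ and $0\le\zeta\le1$. Then $|u|\le1$ and
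$$
\int\phi\,Qu=\langle\Lambda,u_0\rangle-2\int|\Lambda|\zeta .
$$
Since $r>1$, this is negative for a suitable $\zeta$. So $Qu(t)<0$ for some $t\in[\rho,2\rho]$. By (2) and (12), $q(t,\cdot)$ is unbounded near $t$, so $\partial_y^2q(t,\cdot)\not\equiv0$. Thus $Q$ is deficient.

**Part (c).** Replacing $\phi$ by $-\phi$ if necessary, assume $\varsigma=1$. Choose $\varepsilon\in(0,\rho'/6)$ so small that
$$
2\int_{3\varepsilon}^{\rho'/2}\Lambda-2\int_{\rho'}^{1-\rho'/2}|\Lambda|-\langle\Lambda,1\rangle\ge2. \tag{14}
$$
Let $\beta_0$ be smooth and constant near the endpoints. Take it negative on $[0,\varepsilon)\cup(1-\rho',1]$, positive on $(2\varepsilon,\rho')$ and zero elsewhere.

The function $\Lambda$ is unbounded above on $(0,\varepsilon)$, so it is not concave there. By adding to $\beta_0$ a large negative bump in $(0,\varepsilon)$ where $\Lambda''>0$, we may arrange that
$$
\langle\beta_0',\Lambda'\rangle>0. \tag{15}
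$$
Let $\Omega_n$ be the event that $\operatorname{sign}\hat\beta=\sigma$ on
$$
[0,\varepsilon/2]\cup[3\varepsilon,\rho'/2]\cup[\rho,2\rho]\cup[1-\rho'/2,1].
$$
Exact selection would give $\operatorname{pr}(\Omega_n)\to1$. We show that this is impossible.

Under Gaussian sampling we can write
$$
\delta_n=\delta+c_nW_0,\qquad\Gamma_n=\frac1{n-2}\sum_{i=1}^{n-2}W_i\otimes W_i ,
$$
where $c_n\asymp n^{-1/2}$ and the $W_i$ are independent centred Gaussian processes with covariance $\gamma$. Put $\tau=\lambda+\eta$, $h=\eta^{1/(2r+2)}$ and $d=n^{-1/(2r)}$. Every tuning sequence has a subsequence in one of the following three cases.

*Case 1: $n^{1/2}\lambda$ is bounded.* The function $\phi$ belongs to the reproducing kernel Hilbert space. Hence $W_0=N\phi+W^\perp$, where $N$ is a non-degenerate centred normal variable independent of $W^\perp$.

Let $\check\beta$ minimize $J_n$ among functions vanishing on $[\rho,2\rho]$. It does not depend on $N$. On $\Omega_n$ we have $\hat\beta=\check\beta$, and (3) gives $|\delta_n-\Gamma_n\check\beta|\le\lambda$ on $[\rho,2\rho]$. Evaluate this at a point where $\phi\ne0$. Conditionally on $W^\perp$ and $\Gamma_n$, it confines $N$ to an interval of length $C\lambda/c_n=O(1)$. Therefore $\limsup\operatorname{pr}(\Omega_n)<1$.

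*Case 2: $n^{1/2}\lambda\to\infty$ and $h\le d$.* Let $\psi(t)=d\,\partial\{\zeta(t)\sin(t/d)\}$, where $\zeta$ is a fixed bump in $(3\varepsilon,\rho'/2)$. Then $\int\psi=0$ and $\eta\|\psi''\|_\infty\le Cd^{2r}=C/n$. The Fourier transform of $\psi$ decays rapidly away from $\pm1/d$, so
$$
\|\Gamma\psi\|_\infty\le C/n,\qquad\langle\Gamma\psi,\psi\rangle\asymp1/n .
$$
For $1/2<m<\nu$, the $W_i$ are Gaussian elements of the Hilbert space $H^m(\mathcal I)\subset C(\mathcal I)$. A second-moment bound in that space gives $\|(\Gamma_n-\Gamma)\psi\|_\infty=O_p(1/n)$.

By (5), $\|w\|_1\le C$ with probability tending to one. On this event and $\Omega_n$, we have $\langle s,\psi\rangle=0$, and (3) with $f=\psi$ gives
$$
nc_n|\langle W_0,\psi\rangle|\le C\{1+n\|(\Gamma_n-\Gamma)\psi\|_\infty\}.
$$
The left side is the absolute value of a centred normal variable whose variance is bounded away from zero. The right side is $O_p(1)$ and independent of it. Again $\limsup\operatorname{pr}(\Omega_n)<1$.

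*Case 3: $n^{1/2}\lambda\to\infty$ and $h>d$.* Since $r>1$, we have $n^{1/2}h\to\infty$. Equip $H^1(\mathcal I)$ with the norm $\|f\|_\eta^2=\langle\Gamma f,f\rangle+\eta\|f'\|_2^2$, and let $\|\cdot\|_*$ be the dual norm.

The eigenvalues of $\Gamma$ are $O(j^{-2r})$, because $\Gamma$ maps $L^2(\mathcal I)$ boundedly into $H^{2r}(\mathcal I)$. If $f$ is orthogonal to the first $j$ eigenfunctions and to $\cos(\pi it)$ for $0\le i<j$, then
$$
\langle\Gamma f,f\rangle\le Cj^{-2r-2}\|f'\|_2^2\le C(jh)^{-2r-2}\|f\|_\eta^2 .
$$
By the min–max principle, $E\|W_0\|_*^2\le C\sum_{j\ge1}\min\{1,(jh)^{-2r-2}\}\le C/h$. Gaussianity gives $E\|W_0\|_*^4\le C/h^2$. Second-moment bounds, in the Hilbert–Schmidt norm and in $\|\cdot\|_*$ respectively, now yield
$$
\sup_{\|f\|_\eta\le1}|\langle(\Gamma_n-\Gamma)f,f\rangle|=O_p(n^{-1/2}h^{-1})=o_p(1),\qquad
\|(\Gamma_n-\Gamma)f_n\|_*=O_p\{(nh)^{-1/2}\}, \tag{16}
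$$
for any deterministic $f_n$ with $\langle\Gamma f_n,f_n\rangle=O(1)$. In particular, $\xi=\delta_n-\Gamma_n\beta_0$ satisfies $\|\xi\|_*=O_p\{(nh)^{-1/2}\}$.

Since $\beta_0$ has no crossings, $u^\circ$ is smooth. Equations (3) and (4), with $f=w$, give
$$
\langle\Gamma_nw,w\rangle+\eta\|w'\|_2^2\le\langle\xi,w\rangle-\langle\lambda u^\circ-\eta\beta_0'',w\rangle\le(\|\xi\|_*+C\tau)\|w\|_\eta .
$$
By (16), therefore, $\|w\|_\eta=O_p\{\tau+(nh)^{-1/2}\}$.

Next take $f=\Lambda_h$ in (3):
$$
\lambda\langle s,\Lambda_h\rangle+\eta\langle\beta_0',\Lambda_h'\rangle
=\langle\xi,\Lambda_h\rangle-\langle(\Gamma_n-\Gamma)\Lambda_h,w\rangle-\langle\Gamma w,\Lambda_h\rangle-\eta\langle w',\Lambda_h'\rangle. \tag{17}
$$
We bound the four terms on the right in turn.

- By (13), $\langle\Gamma\Lambda_h,\Lambda_h\rangle=O(1)$. So the first term is $O_p(n^{-1/2})$.
- By (16) and $n^{1/2}h\to\infty$, the second is $o_p(h^{1/2})\|w\|_\eta$.
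- On $\Omega_n$ we have $\langle L^{-1}w,\Lambda\rangle=\langle w,\phi\rangle=0$. By (13), the third is then at most $Ch^{1/2}\|w\|_\eta$ in absolute value.
- By (13), the fourth is at most $C\eta^{1/2}h^{-r-1/2}\|w\|_\eta=Ch^{1/2}\|w\|_\eta$ in absolute value.

On $\Omega_n$, the right side of (17) is thus $O_p(n^{-1/2}+h^{1/2}\tau)=o_p(\tau)$.

For the left side, on $\Omega_n$ the function $1+s$ takes values in $[0,2]$, is supported in $[\varepsilon/2,1-\rho'/2]$, and equals $2$ on $[3\varepsilon,\rho'/2]$. By Lemma 1 and (14),
$$
\langle s,\Lambda_h\rangle=\int(1+s)\Lambda-\langle\Lambda,1\rangle+o(1)\ge1
$$
for large $n$. Together with (15), this shows that the left side of (17) is at least $c\tau$ on $\Omega_n$. Hence $\operatorname{pr}(\Omega_n)\to0$.

Exact selection fails in all three cases, which proves (c). ∎
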